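\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Cm}{\mathbf C}
\newcommand{\W}{\mathbf W}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\E}{\overline E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Energy cost for controlling randomly chosen targets\\ in complex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations indicate that the worst-case energy for steering $p$ randomly chosen nodes of a network grows exponentially with $p$. Lower bounds of this kind follow from counting dimensions, but the benefit of target control rests on upper bounds. Here we prove such bounds for linear networks that need not be fully controllable. The targets are drawn uniformly from a controllable set of nodes and leave out a fixed fraction of it. The results hold with high probability. Consider a stable undirected network with independent weights of bounded density and a bounded number of driver nodes. If the candidate targets lie within distance $O(p/\log^3p)$ of the drivers and the control time is long enough, the logarithm of the energy is of order exactly $p$, whatever the size of the network. With self-loops, short routes and $m$ drivers, its growth rate is given by a cut ratio of the graph, up to a factor $O(\log^4(2m))$. For an arbitrary directed network, with such random weights or with rational weights of bounded denominator, it is at most the minimum control time of the candidate set times a power of $\log p$. In continuous time with a fixed horizon, one driver, self-loops, random weights and distances $o(p/\log^2p)$, it equals $(2+o(1))\,p\log p$. The main tool is a sampling theorem that turns lower bounds on the principal minors of a matrix into a lower bound on the smallest eigenvalue of a random principal submatrix.
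\end{abstract}

\section{Introduction}

A network that is controllable in principle may still be too expensive to control. With few driver nodes, the energy needed to steer a stable undirected network grows at least exponentially with its size \cite{PZB,Olshevsky,Yan}. Target control, in which only some nodes are steered, is the usual remedy \cite{Gao}. For undirected networks with generic weights it is known which target sets can be controlled \cite{Li}. The question that remains is what they cost.

Klickstein, Shirin and Sorrentino \cite{KSS} proposed an answer, based on eigenvalue interlacing and on simulations of fully controllable networks. When $p$ of the $n$ nodes are targeted at random, the logarithm of the worst-case energy grows linearly in $p/n$, with a slope that depends on the network. The role of the distance between drivers and targets was examined in Ref.~\cite{KS}. Duan, Li, Meng and Wang \cite{Duan} removed the assumption of full controllability and derived the dependence of the energy on the control time. For a stable network their worst-case energy tends to a constant, whose growth with the number of targets is left open. To our knowledge, no upper bound of the form proposed in Ref.~\cite{KSS} has been proved for general graphs. The closest rigorous estimates concern block Krylov matrices \cite{PV,Nie}. In control terms, they treat the full state and require a random input matrix.

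Here we prove the exponential law, up to constant factors in the exponent, for stable undirected networks with random weights and a bounded number of drivers that are not too far from the targets. Uncontrollable nodes are allowed. For networks with self-loops, short routes and many drivers, we identify the slope up to a polylogarithmic factor. Both results come from a relation between energy and minimum control time that needs no assumption on the graph. Finally, we show that in continuous time with a fixed horizon the linear law needs a logarithmic correction, and we find the exact leading term for one driver.

\section{Results}

We study the dynamics
\begin{equation}\label{sys}
x(\tau+1)=\A x(\tau)+\B u(\tau),\qquad x(0)=0,
\end{equation}
on $n$ nodes. The entry $a_{ij}$ is the weight of the link from $j$ to $i$, and $a_{ii}$ is the weight of a self-loop. The columns of $\B$ are the unit vectors of a set $D$ of $m$ driver nodes. For a set $U$ of nodes, let $\Cm_U$ select the coordinates in $U$, and put
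\[
\mathcal C_U(\tau)=\Cm_U[\B,\A\B,\dots,\A^{\tau-1}\B].
\]
The \emph{minimum control time} $T(U)$ is the least $\tau$ for which $\mathcal C_U(\tau)$ has rank $|U|$. We call $U$ \emph{controllable} if $T(U)$ is finite. Note that $T(U)$ is nondecreasing in $U$.

Let $\W_U=\mathcal C_U(\tau_f)\mathcal C_U(\tau_f)^\top$. The least energy $\sum_\tau\|u(\tau)\|^2$ that brings the nodes of $U$ to a state $y$ at time $\tau_f$ is $y^\top\W_U^{-1}y$. Its maximum over $\|y\|=1$ is
\[
\E(U)=1/\lambda_{\min}(\W_U).
\]

We consider two kinds of weights, each with a parameter $L\ge1$.
\begin{itemize}
\item \emph{Random weights.} The graph is fixed. The weights of its links and self-loops are independent, and each has a density bounded by $L$. An undirected link has one weight $a_{ij}=a_{ji}$. Every $T(U)$ then takes its generic value almost surely.
\item \emph{Rational weights.} The matrix $\A$ is fixed and $L\A$ has integer entries. This includes unweighted networks, rescaled by an integer.
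\end{itemize}
In both cases we assume that the spectral norm satisfies $\|\A\|\le\rho$ for a deterministic $\rho$, and we put
\[
\sigma=2\max\{1,\rho\},\qquad \Gamma=\log(8\sigma L).
\]
Logarithms are natural, $\log^+=\max\{\log,0\}$, and $C$ denotes absolute constants.

The targets are chosen as follows throughout. Fix a controllable set $P$ of candidates and numbers
\begin{equation}\label{sample}
0<\eps\le\tfrac12,\qquad 3\le p\le(1-\eps)|P|.
\end{equation}
The target set $S$ is a uniformly random $p$-element subset of $P$, independent of the weights. In a fully controllable network $P$ may consist of all nodes, as in Ref.~\cite{KSS}. Otherwise it may be a maximal controllable set, as in Ref.~\cite{Duan}.

We begin with the dependence on the number of targets.

\begin{theorem}\label{t1}
Let the weights be random. Suppose that the network is undirected, or that it is directed and every node of $P$ has a self-loop. Let $\ell$ be the largest distance from $D$ to a node of $P$, and let $\tau_f\ge4p+\ell+1$. With probability at least $1-2/p$,
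\begin{equation}\label{up1}
\log\E(S)\le C\Gamma\eps^{-2}\,(p+\ell\log^3p).
\end{equation}
If $\rho<1$, then for every $S$ and every $\tau_f$,
\begin{equation}\label{low1}
\log\E(S)\ge2(p/m-1)\log(1/\rho)+2\log(1-\rho).
\end{equation}
\end{theorem}

Thus $\log\E(S)=\Theta(p)$ when $m,\eps,L$ and $\rho<1$ are fixed and $\ell=O(p/\log^3p)$. If $\ell=O(\log n)$, this range starts at $p$ of order $\log n\,(\log\log n)^3$. Neither the number of nodes nor the dimension of the controllable space appears in the bounds.

With many drivers, what matters is how many of them can reach each part of the network at once. Suppose that every node can be reached from $D$. For a nonempty set $X$ of nodes, let $\kappa(X)$ be the least number of nodes that meet every path from $D$ to $X$, end points and paths of length zero included. Define the cut ratio
\[
\eta=\max_X\frac{|X|}{\kappa(X)}.
\]
A \emph{routing} assigns to each node a path to it from a driver. It has \emph{length} $h\ge1$ and \emph{load} $b$ if each path has at most $h$ links and each node lies on at most $b$ paths. By the max-flow min-cut theorem, the least possible integer load is $\lceil\eta\rceil$.

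\begin{theorem}\label{t2}
Consider a directed or undirected network with random weights and a self-loop at every node. Suppose that it has a routing of length $h$ and load $b$, and let $P$ consist of all nodes. If $\tau_f\ge C[(bp/n+\log n)\log(2m)+h\log n]$, then with probability at least $1-3/p$,
\[
\log\E(S)\le C\Gamma\eps^{-2}\Big[\Big(\frac{bp}n+\log n\Big)\log^4(2m)+h\log^4n\Big].
\]
If $\rho<1$, then with probability at least $1-e^{-\eta p/(8n)}$, for every $\tau_f$,
\[
\log\E(S)\ge\Big(\frac{\eta p}n-2\Big)\log(1/\rho)+2\log(1-\rho).
\]
\end{theorem}

Suppose that some routing has $b=O(\eta)$ and $h\log^4n\le\eta p/n$. For fixed $\eps,L$ and $\rho<1$, the slope sought in Ref.~\cite{KSS} is then $\eta$, up to a factor $O(\log^4(2m))$.

The next result needs no assumption on the graph, and it also covers deterministic weights.

\begin{theorem}\label{t3}
For any directed or undirected network and any $\tau_f\ge T(P)$, with probability at least $1-2/p$,
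\[
\log\E(S)\le
\begin{cases}
C\Gamma\eps^{-1}\,T(P)\log^2p&\text{for rational weights},\\
C\Gamma\eps^{-2}\,T(P)\log^3p&\text{for random weights}.
\end{cases}
\]
If $\rho<1$, then for every $S$ and every $\tau_f$,
\begin{equation}\label{low3}
\log\E(S)\ge2(T(S)-1)\log(1/\rho)+2\log(1-\rho).
\end{equation}
\end{theorem}

In other words, a set that can be controlled quickly can also be controlled cheaply, once a small random fraction of it is released. Table~\ref{tab} collects the three results.

\begin{table}[ht]
\centering
\caption{Orders of the bounds on $\log\E(S)$ for random targets, with $\eps,L$ and $\rho<1$ fixed. Additive constants are omitted. Control times and probabilities are as in Theorems \ref{t1}--\ref{t3}.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Network&Weights&Lower bound&Upper bound\\
\midrule
Undirected&random&$p/m$&$p+\ell\log^3p$\\
With self-loops&random&$\eta p/n$&$(bp/n+\log n)\log^4(2m)+h\log^4n$\\
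Arbitrary&random&$T(S)$&$T(P)\log^3p$\\
Arbitrary&rational&$T(S)$&$T(P)\log^2p$\\
\bottomrule
\end{tabular}
\end{table}

The following example shows that some targets must be released in Theorem~\ref{t3}, and that one factor $\log p$ is unavoidable. A \emph{group} consists of $q$ drivers and $q$ candidates. Join driver $i$ to candidate $i$ by a directed path with $r$ links of weight $1/8$. For $i<q$, join it to candidate $i+1$ by a separate directed path with $r$ links of weight $1/4$. A disjoint union of groups has $\|\A\|\le3/8$, $L=8$ and $T(P)=r+1$. On one group, the vector $y_i=(-2^{-r})^{i-1}$ cancels the effect of every driver except the last. If $S$ contains that group, then $y^\top\W_Sy\le4^{-rq}$, and hence
\[
\log\E(S)\ge rq\log4 .
\]
With a single group, steering all of $P$ therefore costs at least $4^{r|P|}$. With $4^q$ groups, a random half of $P$ contains a whole group with probability tending to one as $q\to\infty$, by Chebyshev's inequality. Then $\log\E(S)$ is at least a constant times $T(P)\log p$.

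The simulations of Ref.~\cite{KSS} use continuous time. Let $\E_c(S)$ be the worst-case value of the minimum energy $\int_0^{t_f}\|u\|^2dt$ for the system
\[
\dot x=(\A-\I)x+\B u,\qquad x(0)=0.
\]

\begin{theorem}\label{t4}
Let the network be as in Theorem~\ref{t1}.
\begin{enumerate}
\item[(a)] If $t_f\ge p+\ell$, then $\E_c(S)$ satisfies \eqref{up1} with probability at least $1-2/p$. If $\rho<1$, it always satisfies \eqref{low1}.
\item[(b)] Suppose that $m=1$ and every node of $P$ has a self-loop. Fix $t_f,\eps,L$ and $\rho$. Along any sequence of such networks with $p\to\infty$ and $\ell=o(p/\log^2p)$,
\[
\frac{\log\E_c(S)}{p\log p}\longrightarrow2\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

All the upper bounds have the same source. The determinant of a Gramian is a sum of squares of polynomials in the weights, so it can be bounded from below. By itself this loses a factor $p$ in the exponent, because one eigenvalue may account for the whole determinant, as it nearly does in the example. Random sampling removes such eigenvalues. Below, $\M_U$ is the principal submatrix of $\M$ indexed by $U$.

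\begin{theorem}\label{t5}
Let $\M$ be a symmetric $N\times N$ matrix with $N\ge3$ and $0\prec\M\preceq\I$. Suppose that $\det\M_U\ge e^{-K|U|}$ for every $U$, where $K\ge1$. Let $0<\eps<1$, and let $S$ be a uniformly random set of $p\le(1-\eps)N$ indices. With probability at least $1-1/N$,
\[
\lambda_{\min}(\M_S)\ge\exp(-CK\eps^{-1}\log^2N).
\]
\end{theorem}

The restricted invertibility theorem \cite{BT} provides one well-conditioned submatrix of proportional size, and such submatrices can be rare \cite{HRT}. Theorem~\ref{t5} has a different hypothesis and gives a weaker bound that holds for almost every submatrix. Its proof adapts Karger's sampling argument for matroids \cite{Karger} from exact to approximate linear dependence.

We prove Theorem~\ref{t5} in Appendix~\ref{appA}, Theorem~\ref{t3} in Appendix~\ref{appB}, and Theorems \ref{t1}, \ref{t2} and \ref{t4} in Appendix~\ref{appC}.

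\section*{Discussion}

For randomly chosen targets, the energy cost can be estimated from ranks alone. If the controllability matrices of a candidate set and its subsets reach full rank early, the Gramian of a typical target set has no exceptionally small eigenvalue. This gives a rigorous form of the savings observed in Refs.~\cite{KSS,Duan}, and shows that they do not require the rest of the network to be controllable.

Several questions remain. We do not know whether \eqref{up1} holds for every prescribed controllable target set when the weights are random. The constants in \eqref{up1} and \eqref{low1} do not match, and we do not know whether the dependence on $m$ in Theorem~\ref{t2} is needed. In particular, our bounds are not sharp when a fixed fraction of the nodes are drivers, as in the simulations of Ref.~\cite{KSS}. The best power of the logarithm in Theorem~\ref{t5} lies between one and two.

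Theorem~\ref{t5} makes no reference to time-invariant dynamics. It can therefore be applied to temporal networks whenever the principal minors of their Gramians can be estimated.

\appendix

\section{Random principal submatrices}\label{appA}

We prove a form of Theorem~\ref{t5} that benefits from better bounds on small minors. This is what removes the logarithms from the leading term of \eqref{up1}. Let $N\ge3$ and $k_j=(3/4)^jN$. Let $J$ be the first index with $k_J<1$, so that $J\le5\log N$.

\begin{lemma}\label{sampling}
Let $0\prec\M\preceq\I$ be $N\times N$, and put $f(s)=\max_{|U|\le s}(-\log\det\M_U)$. Choose numbers $\omega_j$, $0\le j<J$, with
\begin{equation}\label{omega}
\sum_{j<J}1/\omega_j\le7,\qquad k_j\omega_j\ge\log N,
\end{equation}
and put $s_j=16k_j\omega_j/\eps$. If $S$ is a uniformly random set of $p\le(1-\eps)N$ indices, then with probability at least $1-1/N$,
\begin{equation}\label{samp}
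-\log\lambda_{\min}(\M_S)\le8\sum_{j<J}\Big(\frac{f(s_j)}{k_j}+\log(5\sqrt N)\Big).
\end{equation}
\end{lemma}

Theorem~\ref{t5} follows by taking $\omega_j=\log N$ and using $f(s)\le Ks$.

\begin{proof}
Put
\[
\gamma_j=\frac{e^{-f(s_j)/k_j}}{5\sqrt N},\qquad \theta_0=\min_{j<J}\gamma_j,\qquad\theta_{j+1}=\theta_j\gamma_j^3 .
\]
We delete indices in a uniformly random order, in $J$ rounds, and take $S$ to be the last $p$ indices in that order. Let $R_j$ be the set that remains before round $j$. We maintain the property
\begin{equation}\label{inv}
\M_{R_j}\text{ has at most $k_j$ eigenvalues below }\theta_j^2,
\end{equation}
which is trivial for $j=0$.

\emph{One round.} We omit the index $j$. Let $Y\subset\mathbb R^R$ be spanned by the eigenvectors of $\M_R$ with eigenvalues below $\theta^2$, and let $d=\dim Y\le k$. We keep a subspace $Y'$, initially equal to $Y$. An index $i\in R$ is \emph{heavy} if the orthogonal projection of $e_i$ on $Y'$ has norm at least $\gamma$. While $\dim Y'>k/2$, we delete the next index $i$. If it is heavy, we replace $Y'$ by $\{y\in Y':y_i=0\}$, which lowers the dimension by one. Since $Y'$ only shrinks, a deleted index is never heavy afterwards.

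We claim that more than $s$ indices are heavy as long as $\dim Y'>k/2$. Suppose instead that the set $U$ of heavy indices has $|U|\le s$. For a unit vector $y\in Y'$, let $y_U$ agree with $y$ on $U$ and vanish elsewhere. Then $\|y-y_U\|\le\gamma\sqrt N\le1/5$, so $\|y_U\|\ge1/2$. Since $\M\preceq\I$ and $\theta\le\gamma$,
\[
(y_U^\top\M_Ry_U)^{1/2}\le\theta+\gamma\sqrt N\le4\gamma\sqrt N\,\|y_U\|.
\]
The map $y\mapsto y_U$ is injective on $Y'$. Hence $\M_U$ has more than $k/2$ eigenvalues that are at most $(4\gamma\sqrt N)^2<1$, and its other eigenvalues are at most one. Therefore
\[
\det\M_U\le(4\gamma\sqrt N)^k<e^{-f(s)},
\]
which contradicts the definition of $f$. This proves the claim. In particular, the round cannot run out of indices.

\emph{The round restores \eqref{inv}.} Let $Z$ be the set deleted in the round, and let $i_1,\dots,i_q$ be the heavy deletions. Then $d-q\le k/2$. If $q=0$, nothing was deleted and \eqref{inv} holds for the next round.

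Otherwise, let $v_t$ be the normalized projection of $e_{i_t}$ on $Y'$ just before $i_t$ is deleted. The vectors $v_t$ are orthonormal, $(v_t)_{i_t}\ge\gamma$, and $(v_u)_{i_t}=0$ for $u>t$. So the $q\times q$ matrix $((v_u)_{i_t})$ has norm at most one and determinant at least $\gamma^q$. More than $q/2$ of its singular values are therefore at least $\gamma^2$. Thus $Y$ has a subspace $Y_1$ of dimension greater than $q/2$ on which
\[
\|y_Z\|\ge\gamma^2\|y\|.
\]
Its orthogonal complement $Y_2$ in $Y$ has dimension less than $d-q/2\le3k/4$.

Let $x\in\mathbb R^R$ be a unit vector that vanishes on $Z$ and is orthogonal to $Y_2$. Write $x=y+z$ with $y\in Y_1$ and $z\perp Y$. From $y_Z=-z_Z$ we get $\gamma^2\|y\|\le\|z\|$, and hence $\|z\|\ge\gamma^2/2\ge\gamma^3$. As $Y$ is a spectral subspace,
\[
x^\top\M_Rx\ge\theta^2\|z\|^2\ge\theta^2\gamma^6.
\]
These vectors $x$ span a subspace of codimension at most $3k/4$ in $\mathbb R^{R\setminus Z}$. The min--max principle gives \eqref{inv} for the next round.

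After the last round, $\M_{R_J}$ has no eigenvalue below $\theta_J^2\ge\prod_j\gamma_j^8$. If the total number $\Delta$ of deletions is at most $\eps N$, then $S\subset R_J$, and \eqref{samp} follows by interlacing.

\emph{The number of deletions.} Put $\pi_j=s_j/N$. By the claim, round $j$ has no deletions if $\pi_j\ge1$. Otherwise each deletion is heavy with conditional probability at least $\pi_j$, and at most $k_j$ heavy deletions occur. So $\Delta$ is stochastically dominated by a sum of independent geometric variables, with $\lfloor k_j\rfloor$ variables of success probability $\pi_j$ for each such round.

A geometric variable $G$ with success probability $\pi$ satisfies
\[
\mathbb E e^{tG}=\frac{\pi}{e^{-t}-1+\pi}\le\frac\pi{\pi-t}\le e^{2t/\pi}\qquad(0\le t\le\pi/2).
\]
Take $t=8\log N/(\eps N)$. By \eqref{omega}, $t\le\pi_j/2$ and $\sum_jk_j/\pi_j\le7\eps N/16$. Hence $\mathbb Ee^{t\Delta}\le N^7$, and $\Pr(\Delta>\eps N)\le N^7/N^8=1/N$.
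\end{proof}

\section{Control energy and control time}\label{appB}

\subsection{Lower bound}

This is the dimension count of Ref.~\cite{PZB}, applied to targets. Put $q=T(S)-1$. There is a unit vector $y$ supported on $S$ such that
\begin{equation}\label{kill}
y^\top\A^\tau\B=0\qquad(0\le\tau<q).
\end{equation}
For $\rho<1$ this gives $\lambda_{\min}(\W_S)\le\sum_{\tau\ge q}\rho^{2\tau}\le\rho^{2q}/(1-\rho)^2$, which is \eqref{low3}. Since $T(S)\ge p/m$, it also proves \eqref{low1}.

\subsection{Determinants of the Gramian}

Put $N=\lceil p/(1-\eps)\rceil$. By \eqref{sample}, $p\le N\le\min\{2p,|P|\}$. We draw $S$ in two steps: first a uniformly random $N$-element set $P'\subset P$, and then a uniformly random $p$-element subset of $P'$. In the rest of this appendix $P'$ is fixed and $\tau_f\ge T(P')$. Define
\[
\widetilde\A=\A/\sigma,\qquad
\M=\frac34\sum_{\tau<\tau_f}\Cm_{P'}\widetilde\A^\tau\B\B^\top(\widetilde\A^\top)^\tau\Cm_{P'}^\top .
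\]
Since $\|\widetilde\A\|\le1/2$, we have $0\prec\M\preceq\I$. Also $\M\preceq\W_{P'}$, so
\begin{equation}\label{EM}
\log\E(S)\le-\log\lambda_{\min}(\M_S).
\end{equation}
The use of integrality in the next lemma is familiar from L\"uck's approximation theorem \cite{Luck}.

\begin{lemma}\label{det}
For rational weights, $-\log\det\M_U\le2\Gamma|U|T(U)$ for all nonempty $U\subset P'$. For random weights, with probability at least $1-1/N$, all nonempty $U\subset P'$ satisfy
\[
-\log\det\M_U\le C\Gamma|U|T(U)\log(eN/|U|).
\]
\end{lemma}

\begin{proof}
Write $u=|U|$ and $T=T(U)$. Let $F_U$ be a nonzero $u\times u$ minor of $\mathcal C_U(T)$, formed with $\widetilde\A$ in place of $\A$. For random weights, this means nonzero as a polynomial. The Cauchy--Binet formula gives
\begin{equation}\label{CB}
\det\M_U\ge(3/4)^uF_U^2.
\end{equation}
For rational weights, each column of the minor is an integer vector times $(\sigma L)^{-\tau}$ with $\tau<T$. Hence $|F_U|\ge(\sigma L)^{-uT}$, and the first assertion follows.

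For random weights, $F_U$ is a polynomial in the weights of $\widetilde\A$, with integer coefficients and total degree at most $uT$. Its degree in each single weight is at most $2T$. To see this, let $\mathbf H$ be the block bidiagonal matrix with $T$ identity blocks on the diagonal and blocks $-\widetilde\A$ just above it. Then $\det\mathbf H=1$, and the first block row of $\mathbf H^{-1}$ is $[\I,\widetilde\A,\dots,\widetilde\A^{T-1}]$. By Schur's formula,
\[
F_U=\pm\det\begin{bmatrix}\mathbf H&\B'\\ \Cm'&0\end{bmatrix}
\]
for constant matrices $\B',\Cm'$. Each weight occupies at most $2T$ entries of this matrix.

Each weight $v$ of $\widetilde\A$ has density at most $\sigma L$. For $\zeta\in\mathbb C$ and $0\le\beta\le1/2$, it follows that
\[
\mathbb E|v-\zeta|^{-\beta}\le\frac{(2\sigma L)^\beta}{1-\beta}\le e^{\Gamma\beta}.
\]
Put $\alpha=1/(4T)$. Let $g$ be a polynomial of degree $d\le2T$ with leading coefficient $c$. Factoring $g$ and applying H\"older's inequality gives $\mathbb E|g(v)|^{-\alpha}\le|c|^{-\alpha}e^{\Gamma\alpha d}$. Apply this to $F_U$ in one weight, then to its leading coefficient in the next weight, and so on. The degrees that occur add up to at most $uT$, and the last coefficient is a nonzero integer. Therefore
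\[
\mathbb E|F_U|^{-\alpha}\le e^{\Gamma u/4}.
\]
By Markov's inequality, $-\log|F_U|\le uT(\Gamma+12\log(eN/u))$ except with probability $(eN/u)^{-3u}$. There are at most $(eN/u)^u$ sets of size $u$, and $(eN/u)^u\ge eN$. The total failure probability is thus at most $N(eN)^{-2}\le1/N$. Now use \eqref{CB}.
\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{master}
Let the weights be random. Suppose that $a,g\ge1$ and
\[
T(U)\le\min\{a,2|U|\}+g\qquad\text{for all nonempty }U\subset P'.
\]
Put $\nu=1+\log^+(N/a)$. With probability at least $1-2/N$,
\[
-\log\lambda_{\min}(\M_S)\le C\Gamma\eps^{-2}(a\nu^3+g\log^3N).
\]
\end{lemma}

\begin{proof}
Fix weights for which the conclusion of Lemma~\ref{det} holds. We apply Lemma~\ref{sampling} with
\[
\omega_j=\min\{\log N,\ \nu+(j+1)^2/\nu\}.
\]
The first condition in \eqref{omega} holds because
\[
\sum_{j<J}\frac1{\omega_j}\le5+\int_0^\infty\frac{dx}{\nu+x^2/\nu}=5+\frac\pi2<7.
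\]
The second holds because $k_j\ge1$, $\nu+(j+1)^2/\nu\ge j+1$, and $\log N=\log k_j+j\log(4/3)\le k_j(j+1)$.

The function $u\log(eN/u)$ increases on $(0,N]$, and $\log^+(N/s_j)\le j$ since $s_j\ge k_j$. Hence
\[
\frac{f(s_j)}{k_j}\le C\Gamma\eps^{-1}\,\omega_j(j+1)\big(\min\{a,2s_j\}+g\big).
\]
The terms $\omega_j(j+1)g$ add up to at most $Cg\log^3N$. For $j\le8\nu$ we have $\omega_j\le C\nu$, so the terms $\omega_j(j+1)a$ in this range add up to at most $Ca\nu^3$. For $j>8\nu$ we have $\omega_j\le2(j+1)^2$ and $N\le ae^\nu\le ae^{j/8}$, so
\[
s_j\le32a\eps^{-1}(j+1)^2\big(\tfrac34e^{1/8}\big)^j .
\]
As $\frac34e^{1/8}<1$, the terms $\omega_j(j+1)s_j$ in this range add up to at most $Ca/\eps$. Finally, $J\log(5\sqrt N)\le C\log^2N$. Substitution in \eqref{samp} completes the proof.
\end{proof}

The upper bounds of Theorem~\ref{t3} now follow from \eqref{EM}. For rational weights, use Lemma~\ref{det} and Theorem~\ref{t5} with $K=2\Gamma T(P)$. For random weights, use Lemma~\ref{master} with $a=1$ and $g=T(P)$.

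\section{Energy scaling}\label{appC}

It remains to bound the minimum control time in terms of the graph. Weights are random throughout this appendix. Since ranks take their generic values, it suffices to find one real choice of weights, of any size, that gives full rank.

\subsection{Control time along a forest}

A \emph{block} is a node with a self-loop. In an undirected network, the two ends of a link and the node set of a cycle are also called blocks.

\begin{lemma}\label{forest}
Let $Q$ be a union of disjoint blocks, and contract each block to one vertex. Suppose that the contracted graph has disjoint trees of depth at most $\ell$, directed away from their roots, that cover all the blocks. Suppose that each root is or contains a driver, and that each tree contains at most $a$ nodes of $Q$. Then $T(U)\le a+\ell+1$ for every nonempty $U\subset Q\cup D$.
\end{lemma}

\begin{proof}
We may take $a$ and $\ell$ to be integers. The columns $\Cm_U\B$ force any linear relation among the rows of $\mathcal C_U$ to vanish on $D$. So it suffices to make the rows of $\mathcal C_Q(a+\ell+1)$ independent.

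Represent each tree edge by one link of weight $\delta$. Keep the loop, link or cycle that defines each block, and set all other weights to zero. The trees are now decoupled, so we consider one tree and a driver $d$ in its root. Multiply the state of each node at depth $k$ by $\delta^{-k}$. This does not change the rank. Each tree link now has weight $1$ away from the root, and weight $\delta^2$ or $0$ towards it. Full rank is an open condition, so it suffices to treat the limit matrix $\widehat\A$ at $\delta=0$.

The \emph{entry} $o$ of a block is the node at which its incoming tree link arrives, or $d$ if the block is the root. We choose the symmetric weight matrix $\mathbf G$ of the block so that it is nonsingular and $(\mathbf G,e_o)$ is controllable. For a loop or a link, any nonzero weight will do. For a cycle, both properties are generic. Indeed, the product of all its link weights occurs in $\det\mathbf G$ with coefficient $\pm2$, and removing a link at $o$ leaves a path driven from one end. Controllability implies that $\mathbf G$ has simple eigenvalues, that no eigenvector vanishes at $o$, and that none of the functions
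\[
\varphi_i(z)=e_i^\top(z\I-\mathbf G)^{-1}e_o
\]
is identically zero.

Order the blocks so that ancestors come first. Rescale their matrices in this order, so that the eigenvalues of each block avoid the eigenvalues of all earlier blocks and the zeros of their functions $\varphi_i$. This is possible because the eigenvalues are nonzero. For a node $i$ of a block,
\[
e_i^\top(z\I-\widehat\A)^{-1}e_d=z^{-r}\Phi(z)\varphi_i(z).
\]
Here $r\le\ell$ counts the ancestors that are not blocks, and $\Phi$ is a product of one function $\varphi_j$ from each ancestor block.

Let $y$ be supported on the nodes of $Q$ in the tree. The function $y^\top(z\I-\widehat\A)^{-1}e_d$ has a pole of order at most $\ell$ at zero. Its other poles are simple and lie among the at most $a$ block eigenvalues $\mu$. Writing $c_\mu$ for the residues, we get
\[
y^\top\widehat\A^\tau e_d=\sum_\mu c_\mu\mu^\tau\qquad(\tau\ge\ell).
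\]
If this vanishes for $\ell\le\tau<\ell+a$, then all $c_\mu$ vanish, by the Vandermonde determinant. Suppose that $y\ne0$, and take the last block on which it is nonzero. For each eigenvalue $\mu$ of this block, with unit eigenvector $\psi$,
\[
0=c_\mu=\mu^{-r}\Phi(\mu)\,\psi_o\,\langle\psi,y\rangle .
\]
The first three factors are nonzero. So $y$ is orthogonal to all eigenvectors of the block, which is a contradiction.
\end{proof}

\subsection{Scaling with the number of targets}

We prove \eqref{up1}. Let $U\subset P$ be nonempty. If every node of $U$ has a self-loop, take these nodes as blocks and use a shortest-path forest from $D$. Lemma~\ref{forest} gives
\begin{equation}\label{loops}
T(U)\le|U|+\ell+1 .
\end{equation}

Now let the network be undirected. The rows of $\A$ indexed by $U\setminus D$ are independent, because a relation among them would annihilate every $\A^\tau\B$. Hence there is an injective map $\chi$ on $U\setminus D$ with $a_{i\chi(i)}\ne0$. This is the matching condition of Ref.~\cite{Li}. The arrows $i\to\chi(i)$ form disjoint cycles and paths, and only the last node of each path lies outside $U\setminus D$. Each cycle is a block. Cut each path into consecutive pairs from its start, and discard its last node if that is left over.

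The resulting blocks cover $U\setminus D$ and have at most $2|U|$ nodes in total. Each of them meets $U$, so it lies within distance $\ell$ of $D$. A shortest-path forest in the contracted graph gives
\[
T(U)\le2|U|+\ell+1 .
\]
In both cases $T(P')\le4p+\ell+1\le\tau_f$. Lemma~\ref{master} applies with $a=2N$, $g=\ell+1$ and $\nu=1$. With probability at least $1-2/p$, it yields
\begin{equation}\label{Mbound}
-\log\lambda_{\min}(\M_S)\le C\Gamma\eps^{-2}(p+\ell\log^3p).
\end{equation}
Together with \eqref{EM}, this proves Theorem~\ref{t1}.

\subsection{$m$ driver nodes}

We prove Theorem~\ref{t2}. The set of all nodes is controllable by Lemma~\ref{forest}.

For the lower bound, let $X$ attain the maximum in the definition of $\eta$, and let $Z$ be a set of $\kappa(X)$ nodes that meets every path from $D$ to $X$. Consider the nodes outside $Z$ that cannot be reached from $D$ without meeting $Z$. They include no driver, and they receive links only from each other and from $Z$. So the state on $X$ at time $\tau$ is a linear function of the states on $Z$ at times $1,\dots,\tau$. Hence $T(S)\ge|S\cap X|/\kappa(X)$. The variable $|S\cap X|$ is hypergeometric with mean $\kappa(X)\eta p/n$. By Chernoff's bound, $T(S)\ge\eta p/(2n)$ with probability at least $1-e^{-\eta p/(8n)}$. Now apply \eqref{low3}.

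For the upper bound we use the following theorem of Chen, Kleinberg, Lov\'asz, Rajaraman, Sundaram and Vetta \cite{Confluent}. Suppose that nonnegative demands at the nodes of a directed graph can be sent to $m$ sinks with at most $c$ units passing through any node, its own demand included. Then they can be sent so that each node uses at most one outgoing arc and each sink receives at most $c(1+\log m)$ units. We combine this with a standard level-set argument to control the depth.

\begin{lemma}\label{flow}
Suppose that the $N\ge3$ nodes of $P'$ are reached from $D$ by paths with at most $h$ links, where $h\ge1$, and that every node lies on at most $b'$ of these paths. Then $P'$ is covered by disjoint trees rooted at drivers, each of depth at most $14h\log N$ and each containing at most $2b'(1+\log m)$ nodes of $P'$.
\end{lemma}

\begin{proof}
We may take $h$ to be an integer. Start each given path at its last driver, and discard all self-loops and all links that enter drivers. Replace each node $v$ by a \emph{node arc} $v^-\to v^+$ of capacity $2b'$ and cost $0$. Replace each link $u\to v$ by an arc $u^+\to v^-$ of unlimited capacity and cost $1$. Join a source to each $d^-$, $d\in D$, by an arc of unlimited capacity and cost $0$. Let each $i^+$, $i\in P'$, absorb one unit. The given paths form a feasible flow.

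Take a flow of minimum cost. By linear programming duality, there is an integer potential $\pi$, zero at the source, with the following property. Along an arc of cost $c$, it increases by at most $c$ if the arc is unsaturated, and by at least $c$ if the arc carries flow. The support of the flow is therefore acyclic, and every path in it has at most $\max_{i\in P'}\pi(i^+)$ links.

For an integer $t\ge0$, let $n_t$ count the nodes $i\in P'$ with $\pi(i^+)>t$. No flow leaves the set $\{\pi>t\}$, so exactly $n_t$ units enter it. Every node arc entering this set is saturated. There are thus at most $n_t/(2b')$ such arcs, and the given paths use them at most $n_t/2$ times in total.

A given path that ends at potential greater than $t+4h$ enters each of the $4h$ sets $\{\pi>s\}$ with $t\le s<t+4h$. Its source arc enters none of them, and each of its links enters at most one. So it enters at least $3h$ of them by node arcs. It follows that
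\[
3h\,n_{t+4h}\le\sum_{s=t}^{t+4h-1}\frac{n_s}2\le2h\,n_t .
\]
Hence $\max_i\pi(i^+)\le4h(1+\log N/\log(3/2))\le14h\log N$. Applying the theorem of Ref.~\cite{Confluent} to the reversed support of the flow, with $c=2b'$, gives the trees.
\end{proof}

Restrict the routing of Theorem~\ref{t2} to the random set $P'$. The number of remaining paths through a node is hypergeometric with mean at most $2bp/n$. Put $b'=\lceil12bp/n+3\log n\rceil$. By Chernoff's bound, this number exceeds $b'$ with probability at most $2^{-b'}\le n^{-2}$. So Lemma~\ref{flow} applies with probability at least $1-1/n$.

On this event, put $a=\lceil2b'(1+\log m)\rceil$ and $g=14h\log N+1$. For nonempty $U\subset P'$, Lemma~\ref{forest} with the nodes of $U$ as blocks gives
\[
T(U)\le\min\{a,|U|\}+g .
\]
In particular, the assumption on $\tau_f$ ensures $\tau_f\ge T(P')$. Every path of the routing starts at a driver, so $b\ge n/m$, and hence $N/a\le m$. Lemma~\ref{master} with $\nu\le1+\log m$, followed by \eqref{EM}, proves Theorem~\ref{t2}.

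\subsection{Continuous time}

For a unit vector $y$ supported on $S$, the quadratic form of the continuous-time Gramian is
\begin{equation}\label{cform}
\int_0^{t_f}e^{-2s}\Big\|\sum_{k\ge0}\frac{s^k}{k!}\,y^\top\A^k\B\Big\|^2ds .
\end{equation}
Its minimum over $y$ is $1/\E_c(S)$.

\begin{lemma}\label{transfer}
Let $\M$ be formed with $\tau_f=T$, and suppose that $\lambda_{\min}(\M_S)\ge e^{-\Lambda}$. Then
\[
\log\E_c(S)\le(2T+1)\log^+(T/t_f)+63T+2\Lambda+\log\sigma .
\]
\end{lemma}

\begin{proof}
Fix $y$. Some $k<T$ satisfies $\|y^\top\widetilde\A^k\B\|\ge e^{-\Lambda/2}T^{-1/2}$. Let $F(s)$ be the component of $y^\top e^{s\widetilde\A}\B$ in the direction of that vector. All derivatives of $F$ at zero have modulus at most one, and $|F^{(k)}(0)|\ge e^{-\Lambda/2}T^{-1/2}$. Put
\[
t=\min\{t_f,T\},\qquad r=T/t\ge1,\qquad x=30+\lceil\Lambda/T\rceil .
\]
Restricting \eqref{cform} to $s\le t/\sigma$ shows that it is at least $\sigma^{-1}e^{-T}\int_0^tF^2$.

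Let $G$ be the Taylor polynomial of $F$ of degree less than $xT$. On $[0,t]$,
\begin{equation}\label{taylor}
|F-G|\le2\Big(\frac e{xr}\Big)^{xT}\le2e^{-xT}r^{-T}.
\end{equation}
The Markov brothers' inequality for the $k$th derivative of a polynomial gives
\[
|G^{(k)}(0)|\le\frac1{k!}\Big(\frac{2x^2T^2}t\Big)^k\max_{[0,t]}|G|\le(2ex^2r)^T\max_{[0,t]}|G| .
\]
Expansion in Legendre polynomials gives $\max_{[0,t]}|G|\le xT\,t^{-1/2}\|G\|_{L^2[0,t]}$. Moreover, $xT^{3/2}\le(2x)^T$, $\Lambda\le xT$ and $16ex^3\le e^{x/2}$. Combining these inequalities,
\[
t^{-1/2}\|G\|_{L^2[0,t]}\ge e^{-\Lambda/2}(4ex^3r)^{-T}\ge4e^{-xT}r^{-T}.
\]
With \eqref{taylor} and $t\ge1/r$, we obtain $\int_0^tF^2\ge e^{-2xT}r^{-2T-1}$. The lemma follows from $xT\le31T+\Lambda$.
\end{proof}

We now prove Theorem~\ref{t4}. For the upper bound in (a), take $T=4p+\ell+1\le5t_f$ and combine \eqref{Mbound} with Lemma~\ref{transfer}. For the lower bound, take $y$ as in \eqref{kill}. The function $e^{-s}s^k/k!$ has norm at most one in $L^2(0,\infty)$. So \eqref{cform} is at most $\rho^{2q}/(1-\rho)^2$, where $q\ge p/m-1$.

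In (b) there is one driver, so some unit vector $y$ on $S$ satisfies $y^\top\A^k\B=0$ for all $k<p-1$. The series in \eqref{cform} then has modulus at most $e^{\rho s}(\rho s)^{p-1}/(p-1)!$. Therefore
\[
\log\E_c(S)\ge2p\log p-O(p).
\]
For the upper bound, fix any $\eps'\in(0,\eps]$. Condition \eqref{sample} also holds with $\eps'$, so we may use $N=\lceil p/(1-\eps')\rceil$. By \eqref{loops}, the horizon $T=N+\ell+1$ is at least $T(P')$. With probability tending to one, Lemma~\ref{master} shows that the hypothesis of Lemma~\ref{transfer} holds with $\Lambda=O(p+\ell\log^3p)=o(p\log p)$. Hence
\[
\log\E_c(S)\le\Big(\frac2{1-\eps'}+o(1)\Big)p\log p .
\]
Since $\eps'$ is arbitrary, the proof is complete.

\end{document}
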